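\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem*{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\fb}{\mathsf f}
\newcommand{\op}{o_{\mathbb P}(1)}

\begin{document}

\title{Feedback Helps a Causal Decoder in the Vector-valued Witsenhausen Counterexample with Finite Encoder Look-ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhao, Le Treust and Oechtering showed that channel feedback is useless in the vector-valued Witsenhausen counterexample when the encoder and the decoder are both causal. We determine how far this converse extends when the decoder stays causal and the encoder sees the state $d$ symbols ahead. Let $Q$ and $N$ be the variances of the i.i.d.\ Gaussian state and noise. The converse extends to $d=\infty$. For every finite $d\ge1$, however, feedback strictly enlarges the region of achievable costs if and only if $Q>N/4$, and we find the infimum $P^*$ of the powers at which it helps. For $Q\ge3000N$, it helps at every power above $P^*$ at which the optimal estimation cost without look-ahead is at least $Qe^{-Q/(300N)}$. The main tool is a lower bound: if feedback is useless at some power with finite look-ahead, then no design with that look-ahead beats time-sharing of scalar strategies at that power. We prove strict inequalities and do not estimate the size of the gain.
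\end{abstract}

\section{Introduction}

Witsenhausen's counterexample \cite{wits} is a two-stage Linear Quadratic Gaussian problem in which nonlinear strategies can beat all affine ones. Lu and Li \cite{luli} recently determined the parameters for which this happens in the scalar problem. For those parameters, optimal strategies exist but are not known explicitly.

The vector-valued version \cite{gs} allows coding across time, and its costs depend on how much of the future each decision maker (DM) observes. With a causal decoder, two cases have single-letter solutions. If the encoder is noncausal, the cost region is given by a coordination coding theorem of Le Treust and Oechtering \cite{lto}. If the encoder is causal, Zhao, Le Treust and Oechtering \cite{zlo} showed that time-sharing of scalar strategies is optimal.

It is also proved in \cite{zlo} that channel feedback does not change the latter region. Thus, for a causal encoder, feedback can help only a noncausal decoder. The explanation offered there is that a causal decoder cannot revise its past actions. This remains true when the encoder has a preview of the state, so one may ask whether the converse remains true as well.

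Finite look-ahead has been studied in neighboring problems. Asnani and Weissman \cite{aw} treated real-time source-channel coding with look-ahead by dynamic programming. For channels with i.i.d.\ states, feedback does not increase capacity under causal or noncausal state information \cite{mw}, and Weissman and El Gamal \cite{weg} asked about the intermediate case. Gorle, Ho and Weissman \cite{ghw} recently proved a strict gain for one binary channel with one symbol of look-ahead, using a scheme of Shemuel, Sabag and Permuter \cite{ssp}. Theirs is the closest result to ours. It concerns a block decoder, and it is obtained by computing both capacities. Here we cannot compute either optimum.

In this paper, we compare the two optima without computing them. We first prove that, with finite look-ahead, feedback is useless only where the problem collapses to the region of \cite{zlo} (Theorem~\ref{th:rigid}). We then construct a two-step design that improves on the unknown optimal scalar strategy. Together these show that feedback enlarges the region, for each finite positive look-ahead, exactly when $Q>N/4$ (Theorem~\ref{th:main}). For large $Q/N$, the gain occurs on an explicit range of the trade-off (Theorem~\ref{th:large}). The threshold values $N/4$ and $P^*$ are those at which affine strategies stop being optimal in \cite{luli}. What is new is that they also mark the onset of the feedback gain.

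\section{System Model}

The states $X_0^n\sim\mathcal N(0,Q\mathbb I)$ and the noises $Z_1^n\sim\mathcal N(0,N\mathbb I)$ are independent, with $Q,N>0$. The encoder chooses $U_{1,t}$, which produces
\[
X_{1,t}=X_{0,t}+U_{1,t},\qquad Y_{1,t}=X_{1,t}+Z_{1,t},
\]
and the decoder outputs an estimate $U_{2,t}$ of $X_{1,t}$. We state the results in this section and prove them in the appendices.

\subsection{Causal Decoding with Encoder Look-ahead}

\begin{definition}
Let $d\in\{0,1,\dots,\infty\}$. A control design of length $n$ with look-ahead $d$ consists of measurable maps
\[
U_{1,t}=f_t\big(X_0^{\min(t+d,n)}\big),\qquad U_{2,t}=g_t(Y_1^t),\qquad t=1,\dots,n.
\]
In a design with feedback, $f_t$ may also depend on $Y_1^{t-1}$. All maps may depend on a shared random seed, independent of the states and noises. The power cost is $\frac1n\sum_t\E[U_{1,t}^2]$ and the estimation cost is $\frac1n\sum_t\E[(X_{1,t}-U_{2,t})^2]$.
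\end{definition}

\begin{definition}
The region $\mathcal R_d$ is the closure of the set of pairs $(P,S)$ for which some design with look-ahead $d$, of any length, has power cost at most $P$ and estimation cost at most $S$. We put $S_d(P)=\min\{S:(P,S)\in\mathcal R_d\}$. With feedback we write $\mathcal R_{d,\fb}$ and $S_{d,\fb}(P)$.
\end{definition}

Designs can be concatenated, so the regions are convex. Conditioning on the seed then shows that deterministic designs generate the same regions. The functions $S_{d,\fb}\le S_d\le S_0$ are convex and nonincreasing, and they vanish for $P\ge Q$. By \cite[Theorems II.3 and II.7]{zlo}, $\mathcal R_0$ is the closed convex hull of the pairs attained with $n=1$, and $\mathcal R_{0,\fb}=\mathcal R_0$.

For $Q>N/4$, let $q$ be the unique root in $(0,1)$ of
\[
q(2-q)(1+q)^2=N/Q.
\]
For $Q\le N/4$, put $q=1$. In both cases define $P^*=Qq^4$. We first record two cases to which the converse of \cite{zlo} extends. They are short extensions of \cite{lto} and \cite{luli}, respectively.

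\begin{proposition}\label{pr:ends}
(a) $\mathcal R_{\infty,\fb}=\mathcal R_\infty$.

(b) For $0\le P\le P^*$ and every $d\in\{0,1,\dots,\infty\}$,
\[
S_{d,\fb}(P)=S_d(P)=\frac{N(\sqrt Q-\sqrt P)^2}{N+(\sqrt Q-\sqrt P)^2}.
\]
\end{proposition}

\subsection{A Lower Bound for Finite Look-ahead}

\begin{theorem}\label{th:rigid}
Let $1\le d<\infty$ and $P\ge0$. Then
\[
S_{d,\fb}(P)=S_d(P)\quad\Longleftrightarrow\quad S_{d,\fb}(P)=S_0(P).
\]
\end{theorem}

\begin{remark}
Look-ahead is useful only if past outputs inform the decoder about the current state. The decoding rule then depends on recent noise, which an encoder without feedback does not know. Feedback tells the encoder which rule the decoder is about to use. No past action has to be revised.
\end{remark}

\subsection{Finite Look-ahead with Channel Feedback}

\begin{theorem}\label{th:main}
Let $1\le d<\infty$. Then $\mathcal R_{d,\fb}\supsetneq\mathcal R_d$ if and only if $Q>N/4$. In that case,
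\[
\inf\{P: S_{d,\fb}(P)<S_d(P)\}=P^*.
\]
\end{theorem}

\begin{theorem}\label{th:large}
Let $Q\ge3000N$. If $P>P^*$ and $S_0(P)\ge Qe^{-Q/(300N)}$, then $S_{d,\fb}(P)<S_d(P)$ for every $1\le d<\infty$.
\end{theorem}

\begin{example}
Take $N=1$ and $Q=10^4$. Then $P^*<10^{-13}$ and $Qe^{-Q/300}<10^{-10}$. Consider any $P\ge10^{-13}$ with $S_0(P)\ge10^{-10}$. At this power, feedback is useless for $d=0$, strictly useful for each $d=1,2,\dots$, and useless again for $d=\infty$.
\end{example}

\begin{remark}
Since $S_\infty\le S_{d,\fb}\le S_d$, Theorem~\ref{th:rigid} has a consequence that does not involve feedback. Whenever $S_\infty(P)<S_0(P)$, we have $S_d(P)>S_\infty(P)$ for every finite $d$.
\end{remark}

\begin{remark}
We do not determine the whole set of powers at which feedback helps. For $N/4<Q<3000N$, we show only that it is nonempty with infimum $P^*$. Powers close to $Q$ remain undecided for all $Q>N/4$.
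\end{remark}

\section*{Appendix A: Proof of Proposition \ref{pr:ends}}

In all appendices we scale to $N=1$ and write $X,A,Y,Z$ for $X_0,X_1,Y_1,Z_1$. For a random sequence $V^n$ we put $\|V\|^2=\frac1n\sum_t\E[V_t^2]$, with inner product $\langle\cdot,\cdot\rangle$.

\begin{proof}[Proof of (a)]
By \cite[Theorem 3]{lto}, a pair is achievable with a noncausal encoder and no feedback if it is the cost pair of a distribution
\[
\mathcal P_{X}\mathcal P_{U_1,W_1,W_2|X}\mathcal P_{A,Y|X,U_1}\mathcal P_{U_2|W_2,Y}
\quad\text{with}\quad I(W_1;Y|W_2)\ge I(W_1,W_2;X).
\]
Given a deterministic feedback design with finite costs, take $t$ uniform, $W_1=X_{t+1}^n$ and $W_2=(t,Y^{t-1})$. The factorization holds because $Z_t$ is independent of $(X^n,Y^{t-1})$. The Csisz\'ar sum identity and the independence of the states give
\[
\sum_tI(X_{t+1}^n;Y_t|Y^{t-1})=\sum_tI(X_{t+1}^n,Y^{t-1};X_t),
\]
so the information constraint holds.
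\end{proof}

For $\lambda>0$, put $v=\lambda^2Q$ and $\rho=\sqrt{v/(1+v)}$. Given a design, define
\[
\hat A_t=\E[A_t|Y^n],\qquad R=A-\lambda X,\qquad r=\|R\|,\qquad G=\hat A-\rho^2Y.
\]
We add $\lambda$ as a subscript when needed. For $\lambda<1$, put
\[
K(\lambda)=\frac{\lambda}{(1-\lambda)(1+v)^2}.
\]
The linear strategy $A=\lambda X$, $U_2=\rho^2Y$ has weighted cost $\kappa P+S=\kappa(1-\lambda)^2Q+\rho^2$. This is stationary in $\lambda$ when $\kappa=K(\lambda)$.

For $n=1$, inequality \eqref{eq:G} and identity \eqref{eq:dev} below are in \cite[Lemmas 4 and 5]{luli}. We give a proof that covers look-ahead and feedback.

\begin{lemma}\label{le:lin}
Every deterministic design of finite power $P$, with any look-ahead and with feedback, satisfies
\begin{align}
\|G\|&\le(1+\rho)r,\label{eq:G}\\
\|A-\hat A\|^2&=\rho^2+\frac{2\lambda\langle X,R\rangle+r^2}{(1+v)^2}-\|G\|^2.\label{eq:mmse}
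\end{align}
If $\lambda<1$ and $\kappa=K(\lambda)$, then
\begin{equation}\label{eq:dev}
\kappa P+\|A-\hat A\|^2=\kappa(1-\lambda)^2Q+\rho^2+\frac\kappa\lambda r^2-\|G\|^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi=\lambda X$ and $\hat\xi_t=\E[\xi_t|Y^n]$. The chain rule gives $h(\xi^n,Y^n)=\frac n2\log((2\pi e)^2v)$. Bound this entropy by the cross-entropy with the law under which $Y^n\sim\mathcal N(0,(1+v)\mathbb I)$ and, given $Y^n$, $\xi^n\sim\mathcal N(\hat\xi^n,\rho^2\mathbb I)$. We obtain
\[
2\le\frac{\|Y\|^2}{1+v}+\frac{\|\xi-\rho^2Y\|^2}{\rho^2}-\frac{\|\hat\xi-\rho^2Y\|^2}{\rho^2}.
\]
The first two terms sum to $\|\xi\|^2/v+\|Y-\xi\|^2=2+r^2$, since $Z_t$ is independent of $R_t$. Hence $\|\hat\xi-\rho^2Y\|\le\rho r$. As $G=\hat\xi-\rho^2Y+\E[R|Y^n]$, this proves \eqref{eq:G}.

Orthogonality and $A-\rho^2Y=A/(1+v)-\rho^2Z$ give \eqref{eq:mmse}. Adding $\kappa\|R-(1-\lambda)X\|^2$ cancels the term $\langle X,R\rangle$ and gives \eqref{eq:dev}.
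\end{proof}

\begin{proof}[Proof of (b)]
Let $0<P<Q$, $u=(P/Q)^{1/4}$ and $\lambda=1-u^2$. We have $K(\lambda)/\lambda=(1-\rho^2)^2/u^2$, so
\[
K(\lambda)/\lambda\ge(1+\rho)^2\iff\rho\le1-u\iff Qu(2-u)(1+u)^2\le1\iff P\le P^*.
\]
In that case \eqref{eq:G} and \eqref{eq:dev} give $S_{\infty,\fb}(P)\ge\rho^2$, and the linear strategy attains this value. The case $P=0$ follows by monotonicity, and the case $P=Q$ is trivial.
\end{proof}

\section*{Appendix B: Proof of Theorem \ref{th:rigid}}

The implication from right to left follows from $S_{d,\fb}\le S_d\le S_0$. For the other, assume $S_{d,\fb}(P)=S_d(P)=S$. We may take $0<P<Q$, since otherwise all three functions agree. We show that $(P,S)\in\mathcal R_0$.

\emph{Step 1: A supporting line.} We first check that $S>0$. For each $\eta>0$ there is $C_\eta$ such that every scalar input $A$ satisfies
\[
I(A;A+Z)\le\eta(1+\E A^2)+C_\eta\,\mathrm{mmse}(A|A+Z).
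\]
For large $\E A^2$, this follows from the Gaussian capacity bound. On the weakly compact set of laws with $\E A^2\le M$, both mutual information and mmse are continuous \cite{wv}, and the mmse vanishes only at point masses. So the mmse has a positive minimum where $I\ge\eta$, which proves the inequality.

Apply it conditionally on $Y^{t-1}$ and sum over $t$. If $S=0$, designs approaching $(P,0)$ have $I(X^n;Y^n)/n\to0$. The Gaussian rate-distortion bound gives $\|X-U_2\|^2\ge Q-o(1)$. Since $\|A-U_2\|\to0$, this forces $P\ge Q$, a contradiction.

Thus $S>0=S_{d,\fb}(Q)$, and by convexity there is $\kappa>0$ such that every feedback design with look-ahead $d$ has weighted cost at least $\kappa P+S$.

Choose deterministic designs \emph{without} feedback, of lengths $n\to\infty$, with costs at most $P+o(1)$ and $S+o(1)$. By truncation, each has a bounded decoder. All limits below are along this sequence, and $\op$ denotes convergence to zero in probability.

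\emph{Step 2: Regret against the best feedback encoder.} Fix the decoder of one of these designs. Extend the i.i.d.\ states beyond time $n$ with dummy variables, and let $B_t=(X_{t+1},\dots,X_{t+d})$ be the preview at time $t$. Define $F_n=0$ and
\begin{align*}
H_t(x,b,y^{t-1},a)&=\kappa(a-x)^2+\E\big[(a-g_t(y^{t-1},a+Z))^2+F_t(b,y^{t-1},a+Z)\big],\\
F_{t-1}(x_t^{t+d-1},y^{t-1})&=\E\inf_aH_t\big(x_t,(x_{t+1}^{t+d-1},X_{t+d}),y^{t-1},a\big).
\end{align*}
Thus $F_t$ is the optimal cost after time $t$ for an encoder with feedback. It is bounded in $y^t$ for fixed $b$, so $H_t$ is continuous in $a$ and the infima are measurable.

Let $\alpha_t=H_t(X_t,B_t,Y^{t-1},A_t)-\inf_aH_t(X_t,B_t,Y^{t-1},a)\ge0$ be the regret of the actual encoder. The sum $\sum_t\E\alpha_t$ telescopes to the total weighted cost minus $\E F_0$. By Step 1, $\E F_0\ge n(\kappa P+S)$, so
\begin{equation}\label{eq:regret}
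\sum_t\E\alpha_t=o(n).
\end{equation}

For $t\le n-d$, put
\begin{align*}
\Phi(b,y^t)&=\big(\kappa|b|^2-F_t(b,y^t)\big)/(2\kappa),\\
h(x^t,b)&=\E[(A_{t+1},\dots,A_{t+d})\mid X^t=x^t,B_t=b],\\
\beta(x^t,b,y^t)&=\E[\alpha_{t+1}+\dots+\alpha_{t+d}\mid X^t=x^t,B_t=b,Y^t=y^t]/(2\kappa),
\end{align*}
where the expectations integrate over the later states and noises. Because there is no feedback, conditioning also on $y^t$ would not change $h$.

An encoder with preview $b'$ can act for $d$ steps as the actual encoder would on $(x^t,b)$, and optimally afterwards. After these steps the two previews coincide. Only the power terms differ, so
\[
F_t(b',y^t)\le F_t(b,y^t)+2\kappa\beta+\kappa(|b'|^2-|b|^2)-2\kappa h\cdot(b'-b).
\]
Equivalently, for almost all $(x^t,b)$ and all $(b',y^t)$,
\begin{equation}\label{eq:sub}
\Phi(b',y^t)-\Phi(b,y^t)\ge h(x^t,b)\cdot(b'-b)-\beta(x^t,b,y^t).
\end{equation}

\emph{Step 3: Replacing the recent outputs.} Let $t$ be uniform on $\{d+1,\dots,n-d\}$, and write $X=X_t$ and $B=B_t$. The variable $W=(t,X^{t-1},Z^{t-d-1})$ is independent of $(X,B)$ and determines $Y^{t-d-1}$. We suppress $W$ in the notation, and let $y\in\mathbb R^{d+1}$ stand for the outputs at times $t-d,\dots,t$. By \eqref{eq:regret}, $\E\alpha_t\to0$ and $\E\beta\to0$. The vectors $h$ and $A_{t-d}^t$ have bounded second moments.

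By the Cauchy--Schwarz inequality, every Borel set $\mathcal E$ satisfies
\[
\mathcal N(\mu',\mathbb I)(\mathcal E)\le e^{|\mu-\mu'|^2/2}\,\mathcal N(\mu,\mathbb I)(\mathcal E)^{1/2}.
\]
This gives a \emph{transfer principle}. Suppose that a function is $\op$, and that one of its arguments is $\mathcal N(\mu,\mathbb I)$ conditionally on the others, with $\mu$ tight. Then it remains $\op$ if $\mu$ is replaced by another tight function of the other arguments.

Given $(W,X,B)$, the actual vector $Y_{t-d}^t$ is $\mathcal N(A_{t-d}^t,\mathbb I)$. Let $\Upsilon$ and $\Upsilon'$ be fresh independent $\mathcal N(0,\mathbb I)$ vectors in $\mathbb R^{d+1}$, and let $\Upsilon^-$ be the first $d$ entries of $\Upsilon$. Write $A=A(X,B)$ for the action $A_t$, and $\E_Z$ for the expectation over a fresh noise only. The transfer principle yields
\begin{equation}\label{eq:small}
\alpha_t(X,B,\Upsilon^-)=\op,\qquad \beta(X,B,\Upsilon)=\op,\qquad \E_Z\beta(X,B,\Upsilon^-,A+Z)=\op.
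\end{equation}

\emph{Step 4: The future cost separates.} Let $(X',B')$ be an independent copy of $(X,B)$, and put $\Psi(y)=\Phi(B',y)-\Phi(B,y)$. We claim that
\begin{equation}\label{eq:sep}
\Psi(\Upsilon)-\Psi(\Upsilon')=\op.
\end{equation}
Fix an integer $k$. For $0\le j\le k$, let $b_j=B\cos\frac{j\pi}{2k}+B'\sin\frac{j\pi}{2k}$ and $h_j=h(X,b_j)$. Each $(W,X,b_j)$ has the law of $(W,X,B)$. Apply \eqref{eq:sub} in both directions between consecutive points, and use \eqref{eq:small}. For both $y=\Upsilon$ and $y=\Upsilon'$,
\[
\sum_{j<k}h_j\cdot(b_{j+1}-b_j)-\op\le\Psi(y)\le\sum_{j<k}h_{j+1}\cdot(b_{j+1}-b_j)+\op.
\]
The two sums do not depend on $y$. Their difference is
\[
h_k\cdot(b_k-b_{k-1})-h_0\cdot(b_1-b_0)+2\Big(1-\cos\frac\pi{2k}\Big)\sum_{0<j<k}h_j\cdot b_j,
\]
whose expected absolute value is $O(1/k)$, uniformly in $n$. Letting $n\to\infty$ and then $k\to\infty$ proves \eqref{eq:sep}. The same bounds show that $\Psi^*=\Psi(\Upsilon')$ is tight.

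\emph{Step 5: An exchange inequality.} Let $A'=A(X',B')$, with the same $W$. At past outputs $\Upsilon^-$, compare $A$ with $A'$ in state $(X,B)$, and $A'$ with $A$ in state $(X',B')$. Add the two regret inequalities. The current estimation costs cancel, and \eqref{eq:small} gives
\begin{equation}\label{eq:exch}
(A-A')(X-X')\ge\E_Z\Psi(\Upsilon^-,A+Z)-\E_Z\Psi(\Upsilon^-,A'+Z)-\op.
\end{equation}
The variable $L=|\Psi^*|+|h(X,B)|\,|B'-B|$ is tight. By \eqref{eq:sub}, for all $y$,
\[
\Psi^*-\Psi(y)\le\min\{L,|\Psi^*-\Psi(y)|\}+\beta(X,B,y).
\]
Put $y=(\Upsilon^-,A+Z)$ and apply $\E_Z$. The first term on the right gives $\op$, by \eqref{eq:sep}, the transfer principle and bounded convergence. The second gives $\op$ by \eqref{eq:small}. Hence $\E_Z\Psi(\Upsilon^-,A+Z)\ge\Psi^*-\op$.

Exchanging $(X,B)$ and $(X',B')$ changes the sign of $\Psi$, so also $\E_Z\Psi(\Upsilon^-,A'+Z)\le\Psi^*+\op$. Now \eqref{eq:exch} becomes
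\begin{equation}\label{eq:mono}
\big(A(X,B)-A(X',B')\big)(X-X')\ge-\op.
\end{equation}

\emph{Step 6: The encoder ignores its preview.} Fix $\eta>0$, and let $X''$ be $X$ plus an independent uniform variable on $(0,\eta)$. The law of $(X,X'')$ is absolutely continuous with respect to that of $(X,X')$, and neither law depends on $n$. So \eqref{eq:mono} holds with $X''$ in place of $X'$, which gives $(A(X,B)-A(X'',B'))_+=\op$. The laws of $X$ and $X''$ are within $O(\eta)$ in total variation. Therefore
\[
\E|\tanh A(X'',B')-\tanh A(X,B)|=\E[\tanh A(X'',B')-\tanh A(X,B)]+o(1)\le O(\eta)+o(1).
\]
The same holds with $B$ replaced by a further independent copy $B''$. Use the triangle inequality, let $\eta\to0$, and recall that $A$ is tight. We obtain
\begin{equation}\label{eq:ignore}
A(X,B)-A(X,B'')=\op.
\end{equation}

\emph{Step 7: Reduction to scalar strategies.} For $1\le j\le d$, the laws of $t$ and $t-j$ differ by $o(1)$ in total variation. So \eqref{eq:ignore} also holds at times $t-d,\dots,t-1$. Recompute the actions at these times with the dummy preview $B''$. Since Gaussian noise is added to them, the law of $(t,Y^{t-1},X_t)$ changes by $o(1)$ in total variation. After the change, $X_t$ is independent of $(t,Y^{t-1})$.

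Return to the original design. By a maximal coupling conditional on $(t,Y^{t-1})$, we can generate from $(t,Y^{t-1},X_t)$ a variable $X^\circ\sim\mathcal N(0,Q)$ that is independent of $(t,Y^{t-1})$ and satisfies $\mathbb P(X^\circ\ne X_t)\to0$. Bounded fourth moments give $\E(X^\circ-X_t)^2\to0$.

Given $(t,Y^{t-1})$, the kernel from $X^\circ$ to $A_t$ and the map $g_t(Y^{t-1},\cdot)$ form a randomized scalar strategy. Hence
\[
\big(\E(A_t-X^\circ)^2,\ \E(A_t-U_{2,t})^2\big)\in\mathcal R_0.
\]
These two costs are at most $P+o(1)$ and $S+o(1)$. Thus $(P,S)\in\mathcal R_0$. \hfill$\square$

\section*{Appendix C: A Two-step Design}

By Theorem~\ref{th:rigid}, the inequality $S_{1,\fb}(P)<S_0(P)$ implies $S_{d,\fb}(P)<S_d(P)$ for all $1\le d<\infty$. It therefore remains to beat the optimal scalar strategy using feedback and one symbol of look-ahead.

Let $J(\kappa)\le1$ be the minimum of $\kappa P+S$ for $n=1$, where $\kappa>0$. It is attained \cite{wits} by a strategy $A=T(X)$, $g(y)=\E[A|Y=y]$, whose costs we denote by $(P_\kappa,S_\kappa)$. For almost every $x$, the action $T(x)$ attains
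\[
c(x)=\inf_a\big\{\kappa(a-x)^2+\E(a-g(a+Z))^2\big\}.
\]
The function $c(x)-\kappa x^2$ is concave. Hence $c'(x)=2\kappa(x-T(x))$ almost everywhere, and we may take $T$ nondecreasing. Also $\sqrt c$ is $\sqrt\kappa$-Lipschitz and $\E c(X)\le1$, so
\begin{equation}\label{eq:growth}
\sqrt\kappa\,|T(x)-x|\le\sqrt{c(x)}\le1+\sqrt\kappa\,(|x|+\sqrt Q).
\end{equation}

Let $\ell=\E[XT(X)]/Q\ge0$, so that $R_\ell=T(X)-\ell X$ is orthogonal to $X$. When $\ell>0$,
\begin{equation}\label{eq:scale}
|S_\kappa-\rho_\ell^2|\le4r_\ell^2,\qquad \kappa\ell(1-\ell)Q\le\kappa r_\ell^2+S_\kappa(1-S_\kappa).
\end{equation}
The first inequality follows from \eqref{eq:G} and \eqref{eq:mmse}. For the second, note that the cost of the encoder $sT$ with its best decoder is minimal at $s=1$. The derivative of the mmse in the signal-to-noise ratio is $-\E[\mathrm{Var}(A|Y)^2]$ \cite{gwsv}. Differentiating in $s$ gives
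\[
\kappa\big(r_\ell^2-\ell(1-\ell)Q\big)+S_\kappa-\E[\mathrm{Var}(A|Y)^2]=0,
\]
and Jensen's inequality completes the proof.

Call the weight $\kappa$ \emph{tight} if no design with feedback and $d=1$ has weighted cost below $J(\kappa)$. In the next construction, the first action signals the second state and the second action depends on the first output. This pattern also appears in the binary scheme of \cite{ssp,ghw}.

\begin{lemma}\label{le:two}
Let $\kappa$ be tight. There are numbers $C$ and
\begin{equation}\label{eq:m}
m\ge\frac{\ell/2-r_\ell/\sqrt Q}{\pi\sqrt{1+r_\ell^2}}
\end{equation}
with the following property. Let $\tilde c(x)$ be the conditional weighted cost, given $X=x$, of any scalar strategy of finite cost, and put $\Delta=\tilde c-c$. Then every measurable $\zeta$ with $|\zeta|\le1$ satisfies
\begin{equation}\label{eq:two}
\E\big[\kappa\ell\zeta^2+(\tfrac12+m\zeta)\Delta+C|\zeta|^3+C\zeta^2|\Delta|\big]\ge0,
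\end{equation}
where all functions are evaluated at $X$. For fixed $Q$, the constant $C$ is uniform over $\kappa$ in compact subsets of $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $X$ and $X^+$ be the two states. Let $\vartheta$ be a shared uniform phase, and put $\omega=(1+r_\ell^2)^{-1/2}$. The phase $\Theta=\omega\ell X+\vartheta\pmod{2\pi}$ is uniform and independent of $(X,X^+)$. The design is as follows.
\begin{itemize}
\item At the first step, the encoder sets $A=T(X+\zeta(X^+)\cos\Theta)$ and the decoder uses $g$.
\item At the second step, both DMs know the first output $Y$. They use the alternative strategy if $\sin(\omega Y+\vartheta)>0$, and $(T,g)$ otherwise.
\end{itemize}
Condition on $X^+$, and write $z=\zeta(X^+)$ and $u=z\cos\Theta$. The action $T(X+u)$ is at least as good as $T(X)$ in state $X+u$. So its excess cost in state $X$ is at most $2\kappa u(T(X+u)-T(X))$. For fixed $u$, shifting the Gaussian density gives $\E T(X+u)-\E T(X)=\ell u+O(u^2)$. The expected excess at the first step is therefore at most $\kappa\ell z^2+C|z|^3$.

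Let $\Pi(\theta)=\mathbb P(\sin(\theta+\omega Z)>0)$. This smooth periodic function has mean $1/2$ and first harmonic $\frac2\pi e^{-\omega^2/2}\sin\theta$. Modulo $2\pi$, we have $\omega Y+\vartheta=\Theta+\omega\ell u+\omega R_\ell(X+u)+\omega Z$. Shifting the density again, the probability of using the alternative is
\[
\E\big[\Pi(\Theta+\omega\ell u+\omega R_\ell(X))\,e^{uX/Q-u^2/(2Q)}\big]=\tfrac12+mz+O(z^2),
\]
where
\[
m=\frac{e^{-\omega^2/2}}\pi\,\E\Big[\omega\ell\cos(\omega R_\ell)+\frac XQ\sin(\omega R_\ell)\Big].
\]
Now $\E\cos(\omega R_\ell)\ge(1+\omega^2)/2\ge e^{\omega^2/2}/2$ and $|\E[X\sin(\omega R_\ell)]|\le\omega r_\ell\sqrt Q$. This gives \eqref{eq:m}. By tightness, the total excess over the two steps is nonnegative, which gives \eqref{eq:two}. The uniformity of $C$ follows from \eqref{eq:growth}.
\end{proof}

\section*{Appendix D: Proof of Theorem \ref{th:main}}

If $Q\le1/4$, then $P^*=Q$, and Proposition~\ref{pr:ends}(b) gives $\mathcal R_{d,\fb}=\mathcal R_d$. Let $Q>1/4$, and put $\lambda^*=1-q^2$ and $\kappa^*=K(\lambda^*)$. We use the following result \cite[Theorem 1]{luli}. For $\kappa=\kappa^*$, the optimal scalar encoder is $\lambda^*x$, uniquely up to null sets. For $\kappa<\kappa^*$, no linear strategy is optimal.

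As $\kappa\to\kappa^*$, Helly's theorem and \eqref{eq:growth} show that any sequence of optimal encoders has a subsequence converging in $L^2$. By continuity of the mmse \cite{wv}, the limit is optimal at $\kappa^*$. Hence
\begin{equation}\label{eq:conv}
\|T(X)-\lambda^*X\|\to0,\qquad P_\kappa\to P^*.
\end{equation}

By Proposition~\ref{pr:ends}(b) and Theorem~\ref{th:rigid}, it suffices to exclude that $S_{1,\fb}=S_0$ on some interval $[0,P^*+\varepsilon)$. Suppose that this holds. For $\kappa$ close to $\kappa^*$, the point $P_\kappa$ is then a local minimizer of the convex function $\kappa P+S_{1,\fb}(P)$, and hence a global one. So all these weights are tight.

At $\lambda^*$ we have $\rho=1-q$ and $\lambda K'/K=q^{-2}-4(1-q)^2>0$. Thus $K$ has a smooth increasing local inverse $\lambda=\lambda(\kappa)$. From now on, $\kappa<\kappa^*$ is close to $\kappa^*$, the quantities $v,\rho,R,r,G$ refer to this $\lambda$, and constants $C$ depend only on $Q$.

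The linear strategy has conditional cost $\tilde c(x)=\kappa(1-\lambda)x^2+\rho^4$. With $\Delta=\tilde c-c$, we have
\[
\Delta'=2\kappa R,\qquad \delta(\kappa):=\E\Delta(X)>0.
\]
Both $\delta$ and $r$ tend to zero as $\kappa\uparrow\kappa^*$. We derive a differential inequality that prevents $\delta$ from reaching zero.

\emph{Step 1: $-\delta'\le Cr^2$ almost everywhere.} The function $J$ is concave, with derivative $P_\kappa$ almost everywhere. By stationarity in $\lambda$,
\[
-\delta'=(1-\ell)^2Q+r_\ell^2-(1-\lambda)^2Q.
\]
Note that $r_\ell\le r$ and $\rho_\ell^2(1-\rho_\ell^2)=K(\ell)\ell(1-\ell)Q$. Therefore \eqref{eq:scale} gives
\[
\big(K(\lambda)-K(\ell)\big)\ell(1-\ell)Q\le(\kappa+4)r^2.
\]
Since $\ell\to\lambda^*$ and $K'(\lambda^*)>0$, we get $\lambda-\ell\le Cr^2$. This proves the claim.

\emph{Step 2: Large residuals.} Let $\psi(s)=\min(s^2,|s|)$. By \eqref{eq:m} and \eqref{eq:conv}, $m$ is bounded below by a positive constant. In \eqref{eq:two}, take $\zeta=-\eta\,\mathrm{sign}(\Delta)\min(|\Delta|,1)$, with $0<\eta\le1$. This gives $(m\eta-C\eta^2)\E\psi(\Delta)\le\delta/2$. For a small fixed $\eta$, we obtain
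\begin{equation}\label{eq:psi}
\E\psi(\Delta)\le C\delta,\qquad\text{and hence}\qquad \E|\Delta|\le C\sqrt\delta.
\end{equation}

Put $L=\sqrt{4Q\log(1/\delta)}$, which is eventually at least $2$. By \eqref{eq:growth}, $\E[R^2;|X|>L]\le C\delta$. Suppose $|x|\le L$ and $R(x)>1$. Since $T$ is nondecreasing, $\Delta'\ge\kappa R(x)$ on $[x,x+1/L]$. Hence $|\Delta|\ge\kappa R(x)/(4L)$ on at least half of this interval. There we have $\psi(\Delta)\ge R(x)^2/(CL^2)$, because $R(x)\le CL$. If $R(x)<-1$, the same argument applies on $[x-1/L,x]$.

The density $w$ of $X$ varies by a bounded factor on these intervals. Thus, in both cases,
\[
R(x)^2w(x)\le CL^3\int_{|x'-x|\le1/L}\psi(\Delta(x'))w(x')\,dx'.
\]
Integrating over $x$ and using \eqref{eq:psi},
\begin{equation}\label{eq:big}
\E[R^2;|R|>1]\le C\delta\log(1/\delta).
\end{equation}

\emph{Step 3: $r^2\le C\delta\log(1/\delta)$.} Otherwise, $\delta\log(1/\delta)=o(r^2)$ along some sequence $\kappa\uparrow\kappa^*$. Put $\bar R=R\mathbf 1_{\{|R|\le1\}}$. By \eqref{eq:big}, $\|R-\bar R\|=o(r)$. For smooth compactly supported $\varphi$, integration by parts and \eqref{eq:psi} give
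\[
2\kappa\E[R\varphi]=\E[\Delta\,(X\varphi/Q-\varphi')]=o(r).
\]
So $\bar R/r\to0$ weakly in $L^2(w)$.

Write $Z=Z'+Z''$, with independent parts of variance $1/2$. Let $\nu$ be the density of $\lambda X+Z'$, which is $\mathcal N(0,v+1/2)$. Let $k(a)\in L^2(\mathbb R)$ be the density of $\mathcal N(a,1/2)$ divided by $\sqrt\nu$. A Gaussian integral bounds the norms of $k'(a)$ and $k''(a)$ by $C(1+a^2)e^{a^2/(4v+1)}$. For $|a-\lambda x|\le1$, they are therefore at most
\[
M(x)=Ce^{x^2/(4Q+1)+C|x|},\qquad M\in L^2(w).
\]
Let $\chi^2$ be the chi-square divergence of the law of $\lambda X+\bar R+Z'$ from $\nu$. By Taylor's formula,
\[
\chi=\big\|\E[k(\lambda X+\bar R)-k(\lambda X)]\big\|_{L^2(\mathbb R)}\le\big\|\E[\bar R\,k'(\lambda X)]\big\|_{L^2(\mathbb R)}+r\|\bar RM\|.
\]
The maps $\varphi\mapsto\E[\varphi(X)k'(\lambda X)]$ are Hilbert--Schmidt operators, and they converge in norm as $\lambda\to\lambda^*$. By weak convergence, the first term is $o(r)$. The second is $o(r)$ by dominated convergence.

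Talagrand's inequality \cite{tal} bounds the squared quadratic Wasserstein distance to $\nu$ by $2v+1$ times the relative entropy, and hence by $(2v+1)\chi^2$. It follows that the law of $A+Z'$ is at Wasserstein distance $o(r)$ from $\nu$.

Realize this law as the monotone image of a variable with density $\nu$. Apply \eqref{eq:G} with $n=1$ to this input, rescaled to the noise $Z''$. We get
\[
\Big\|\frac{Y}{2(1+v)}-\E[Z''|Y]\Big\|=o(r).
\]
The left side equals $\|G\|/2$, since $\E[Z''|Y]=\E[Z|Y]/2$. But \eqref{eq:dev} gives $\|G\|^2=\delta+\kappa r^2/\lambda$. This contradiction proves the claim.

\emph{Step 4: Conclusion.} Steps 1 and 3 give $-\delta'\le C\delta\log(1/\delta)$ almost everywhere on an interval with right endpoint $\kappa^*$. Thus the locally Lipschitz function $\log\log(1/\delta)$ has derivative at most $C$ there, and it stays bounded above as $\kappa\uparrow\kappa^*$. This contradicts $\delta\to0$. \hfill$\square$

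\section*{Appendix E: Proof of Theorem \ref{th:large}}

By Theorem~\ref{th:rigid}, it suffices to exclude $S_{1,\fb}(P)=S_0(P)$. Suppose that it holds, and let $-\kappa$ be the slope of a supporting line of $S_{1,\fb}$ at $P$. The line also supports $S_0$. Evaluating it at power $Q$ gives $\kappa\ge S_0(P)/Q\ge e^{-Q/300}$, and $\kappa$ is tight.

If $\kappa\ge\kappa^*$, then $P\le P_{\kappa'}$ for all $\kappa'<\kappa^*$, and \eqref{eq:conv} gives $P\le P^*$. So $\kappa<\kappa^*$, and the optimal scalar strategy is nonlinear. In this appendix $S=S_\kappa$, and $v,\rho,R,r,G$ refer to the slope $\ell$. Note that $r>0$.

\emph{Step 1: Preliminary bounds.} Quantize $X$ to a lattice of step $2u$, where $u=\sqrt Q/10$, with a shared uniform offset, and decode to the nearest point. The power is $Q/300$. The estimation cost is at most
\[
4\E[Z^2;|Z|>u]\le3.2(u+1/u)e^{-Q/200}\le e^{-Q/300},
\]
since $Q\ge3000$. Hence
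\begin{equation}\label{eq:apriori}
(1-\ell)^2Q+r^2+S/\kappa=J(\kappa)/\kappa\le Q/300+1\le0.0037\,Q.
\end{equation}
Thus $\ell\ge0.939$ and $r/\sqrt Q\le0.061$. By \eqref{eq:m}, $m^2\ge1/(60(1+r^2))$.

Let $D=A-g(Y)$, $\eta=\E[XD]/Q$ and $b=\E[RD]$. Since $\E[AD]=S$, we have $\ell Q\eta=S-b$. Also $b=r^2/(1+v)-\E[RG]$, so \eqref{eq:G} gives $|b|\le3r^2$. Together with $b^2\le Sr^2$ and \eqref{eq:apriori}, this yields
\begin{equation}\label{eq:etab}
|\eta b|\le\frac{4Sr^2}{\ell Q}\le0.016\,\kappa r^2.
\end{equation}

\emph{Step 2: Translating the optimal strategy.} In Lemma~\ref{le:two}, use the alternative
\[
T_\theta(x)=T(x-\theta)+\ell\theta,\qquad g_\theta(y)=g(y-\ell\theta)+(\ell-\eta)\theta.
\]
Put $U(x)=T(x)-x$ and $\bar D(x)=\E[D|X=x]$. The conditional cost of the alternative is
\[
c(x-\theta)+2\theta\big[\eta\bar D(x-\theta)-\kappa(1-\ell)U(x-\theta)\big]+\theta^2\big[\kappa(1-\ell)^2+\eta^2\big].
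\]
By \eqref{eq:growth}, all these functions have at most quadratic growth. As $\theta\to0$, we have $\Delta/\theta\to2\kappa\ell U+2\eta\bar D$ in $L^1(w)$.

Expand the shifted Gaussian density, using $\E[Xc'(X)]=2\kappa(1-\ell)Q$. The first-order term of $\E\Delta$ vanishes by optimality of $(T,g)$, and
\[
\E\Delta=\Sigma\theta^2+o(\theta^2),\qquad \Sigma=\kappa\ell(1-\ell)-\eta^2.
\]
In \eqref{eq:two}, take $\zeta=\theta\varphi$ with $\varphi$ bounded, divide by $\theta^2$, and let $\theta\to0$. We obtain
\[
\kappa\ell\,\E\varphi^2+\Sigma/2+2m\,\E[\varphi(\kappa\ell U+\eta\bar D)]\ge0.
\]
This extends to all $\varphi\in L^2(w)$. The choice $\varphi=-mR$, together with \eqref{eq:etab}, gives
\begin{equation}\label{eq:lower}
\Sigma\ge2m^2(\kappa\ell r^2+2\eta b)\ge0.03\,\frac{\kappa r^2}{1+r^2}.
\end{equation}

\emph{Step 3: An upper bound on $\Sigma$.} The second inequality of \eqref{eq:scale} gives
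\[
Q\Sigma\le\kappa r^2+S(1-S)-\frac{(S-b)^2}v\le\kappa r^2+S\min\Big\{1,\ 1-\frac S{\rho^2}+\frac{2b}v\Big\}.
\]
By the first inequality of \eqref{eq:scale}, the second entry of the minimum is at most $(4+10/v)r^2\le5r^2$. Also $\min\{1,5r^2\}\le6r^2/(1+r^2)$. Using \eqref{eq:apriori},
\[
\Sigma\le\frac{1+r^2+6S/\kappa}{Q}\cdot\frac{\kappa r^2}{1+r^2}\le0.023\,\frac{\kappa r^2}{1+r^2}.
\]
Since $r>0$, this contradicts \eqref{eq:lower}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{wits} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, no.~1, pp.~131--147, 1968.
\bibitem{luli} Y.~Lu and T.~Li, ``Linear optimality in the Witsenhausen's counterexample,'' arXiv:2610.25853, 2026.
\bibitem{gs} P.~Grover and A.~Sahai, ``Witsenhausen's counterexample as assisted interference suppression,'' \emph{Int. J. Syst., Control Commun.}, vol.~2, pp.~197--237, 2010.
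\bibitem{lto} M.~Le Treust and T.~J. Oechtering, ``Power-estimation trade-off of vector-valued Witsenhausen counterexample with causal decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, no.~3, pp.~1588--1609, 2024; arXiv:2211.09200.
\bibitem{zlo} M.~Zhao, M.~Le Treust, and T.~J. Oechtering, ``Causal vector-valued Witsenhausen counterexamples with feedback,'' in \emph{Proc. IEEE Inf. Theory Workshop}, pp.~687--692, 2024; arXiv:2408.03037.
\bibitem{aw} H.~Asnani and T.~Weissman, ``On real time coding with limited lookahead,'' arXiv:1105.5755, 2011.
\bibitem{mw} N.~Merhav and T.~Weissman, ``Coding for the feedback Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~4207--4211, 2006.
\bibitem{weg} T.~Weissman and A.~El Gamal, ``Source coding with limited-look-ahead side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, pp.~5218--5239, 2006.
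\bibitem{ghw} A.~Gorle, M.~Ho, and T.~Weissman, ``Feedback can increase capacity of a DMC with one-step state lookahead at the encoder,'' arXiv:2612.32614, 2026.
\bibitem{ssp} E.~Shemuel, O.~Sabag, and H.~H. Permuter, ``Finite-state channels with feedback and state known at the encoder,'' \emph{IEEE Trans. Inf. Theory}, vol.~70, pp.~1610--1628, 2024.
\bibitem{wv} Y.~Wu and S.~Verd\'u, ``Functional properties of minimum mean-square error and mutual information,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~3, pp.~1289--1301, 2012.
\bibitem{gwsv} D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~2371--2385, 2011.
\bibitem{tal} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~587--600, 1996.
\end{thebibliography}

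\end{document}
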